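\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\data}{\mathrm{data}}

\begin{document}

\begin{frontmatter}
\title{A short proof of posterior consistency for Bayesian inversion of flows in random media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the posterior consistency theorem of Yang, Guha,
Efendiev and Mallick for flows in random porous media. Its original proof uses
a sieve, an entropy bound, exponentially powerful tests and an almost sure
lower bound on the marginal likelihood. We give a proof that needs none of
these. We multiply the likelihood by a Gaussian function of the true residuals,
which leaves the posterior unchanged. One Gaussian integral and two
applications of the Cauchy--Schwarz inequality then bound the expected
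posterior mass outside a Hellinger neighborhood, explicitly and for every
sample size. The inequality holds for an arbitrary prior and treats random and
fixed observation points together. We also give a short proof of the companion
theorem on the convergence of the greedy forward solver.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The coefficients of a differential equation often have to be inferred from
noisy measurements of its solution. In the Bayesian approach the answer is a
posterior distribution \cite{stuart}, and one asks whether it concentrates near
the truth as measurements accumulate. Yang, Guha, Efendiev and Mallick
\cite{ygem} study this question for the flow equation
\begin{equation}\label{model}
-\nabla\cdot(\kappa(x,\mu)\nabla u(x,\mu))=f \ \text{ in }\Omega_x,
\qquad u|_{\partial\Omega_x}=0,
\end{equation}
where the pressure $u$ is represented by a sum of separable terms and observed
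with Gaussian noise of known variance. Their main theoretical result
\cite[Theorem 2]{ygem} is the almost sure Hellinger consistency of the
posterior. {\it Our aim} is to prove this theorem by a direct calculation that
uses no result from Bayesian asymptotics.

The usual theory starts from Schwartz \cite{schwartz}. Prior mass in
Kullback--Leibler neighborhoods gives an almost sure lower bound on the
denominator of Bayes' formula. For general density models this is not enough
for Hellinger consistency \cite{bsw}. One therefore controls the numerator by
choosing a sieve, covering it by small balls and testing against each ball
\cite{ggv,gr}. The proof in \cite{ygem} takes this route, with a Gaussian
process tail bound for the complement of the sieve. See \cite{cs} for Gaussian
process regression and \cite{vollmer} for consistency in inverse problems.

Several arguments avoid the sieve. Walker \cite{walker} uses a countable cover
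whose prior masses have summable square roots; see also \cite{cr}. Walker and
Hjort \cite{wh} use a bound on the maximized likelihood, which is natural in
finite dimension. Bariletto, Flores and Walker \cite{bfw} pass from Schwartz's
weak consistency theorem to Hellinger consistency by examining the weak limits
of the model. Closest in spirit to our result is the work of Bariletto and
Walker \cite{bw}, who remove prior entropy conditions for Gaussian mixture
densities. All of these arguments combine Schwartz's lower bound with a
separate analysis of the model class. In our proof a single integral handles
both the numerator and the denominator, and the size of the model class never
enters.

The calculation has classical ingredients. The residual sum of squares is the
standard statistic for detecting a Gaussian signal of unknown direction
\cite{is}. Pairing the exponential moments of a statistic and of its negative
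is the Chernoff-type device used for the detectors of \cite{gjn}. Square roots
of the numerator appear in \cite{walker,cr}, and a convexity bound on the
denominator appears in \cite[Lemma 8.1]{ggv}. What we add is to place the
exponential of the residual sum of squares inside Bayes' formula, where it
cancels. We have not found the resulting inequality, Proposition~\ref{key}, in
the literature.

The other theorem of \cite{ygem} states that the greedy construction of the
separable terms converges. Results of this kind go back to Jones \cite{jones}.
The argument in \cite{ygem} follows Le Bris, Leli\`evre and Maday \cite{llm},
who use Euler--Lagrange equations, weak compactness and a Cauchy subsequence.
We include a proof without weak limits or subsequences. It rearranges known
ideas: the residual is tested against its own expansion, as in \cite{dt}, and
the conclusion comes from the divergence of the harmonic series (cf.\
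\cite{cel}).

The paper thus provides: 1) an elementary proof of the consistency theorem, for
both random and fixed designs; 2) an explicit finite sample bound, valid for
any prior, which also covers the exact forward map; and 3) a short proof of the
forward convergence theorem.

\section{Outline of the paper}

The data are the pairs $(x_m,y_m)$, $m=1,\dots,M$, with
\begin{equation}\label{obs}
y_m=F^*(x_m)+\sigma\xi_m .
\end{equation}
Here $F^*$ is the true response, $\sigma>0$ is known, and the $\xi_m$ are
independent $\mathcal N(0,1)$ variables, independent of the points $x_m$. As in
\cite{ygem}, there are two designs. In the {\it random design}, the $x_m$ are
independent with law $H$ on $\Omega_x$, and we put $H_M=H$. In the {\it fixed
design}, they are deterministic and $H_M$ is their empirical measure. In both
cases
\begin{equation}\label{design}
x_1,\dots,x_M \text{ are independent and the average of their laws is } H_M .
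\end{equation}
We write $\E$ for expectation under \eqref{obs}, and $\E_\xi$ for expectation
over the noise with the points held fixed.

Section~\ref{sec:forward} recalls the forward solver and
Section~\ref{sec:prior} the hierarchical model. In Section~\ref{sec:post}, we
rewrite the posterior. The two theorems are stated in Section~\ref{sec:conv}
and proved in the Appendix.

\section{Separable forward solution}\label{sec:forward}

Let $\Omega=\Omega_\mu\times\Omega_x\subset\R^{N_2}\times\R^2$ be bounded, and
let $0<c_1\le\kappa\le c_2<\infty$ on $\Omega$. We work in the Hilbert space
\[
\Gamma=L^2(\Omega_\mu)\otimes H^1_0(\Omega_x),\qquad
\langle u,w\rangle=\int_\Omega\kappa\,\nabla u\cdot\nabla w ,
\]
with norm $\|\cdot\|$. A {\it product} is a function
$(a\otimes v)(\mu,x)=a(\mu)v(x)$ with $a\in L^2(\Omega_\mu)$ and
$v\in H^1_0(\Omega_x)$. By the definition of $\Gamma$, finite sums of products
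are dense.

Start from $f_0=f\in\Gamma^*$. Let $u_n\in\Gamma$ solve \eqref{model} with
right-hand side $f_n$, that is, $f_n=\langle u_n,\cdot\rangle$. At step $n$,
the greedy algorithm takes a minimizer $w_n=a_n\otimes v_n$ of
\begin{equation}\label{greedy}
J_n(w)=\tfrac12\|w\|^2-\langle u_{n-1},w\rangle
\end{equation}
over all products, and sets $f_n=f_{n-1}+\nabla\cdot(\kappa\nabla w_n)$. Hence
$u_n=u_0-\sum_{k\le n}w_k$ is the error after $n$ steps. The energy of step $n$
is $E_n=J_n(w_n)$.

\section{Priors and the hierarchical model}\label{sec:prior}

The permeability is described by a Karhunen--Lo\`eve expansion
\begin{equation}\label{kle}
\log\kappa=\sum_{k\ge1}\sqrt{\lambda_k}\,\theta_k\Phi_k ,
\end{equation}
where the $\theta_k$ are independent standard normal variables, each possibly
restricted to a compact interval. In the hierarchical model of \cite{ygem}, the
response depends on $\mu=(\theta_1,\dots,\theta_{N_2})$ through the fully
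separated form
\begin{equation}\label{sep}
F_\psi(x)=\sum_{i=1}^{N_1}\Big(\prod_{j=1}^{N_2}\psi_{i,j}\Big)v_i(x),
\qquad \psi_{i,j}=a_{i,j}(\theta_j).
\end{equation}
The $a_{i,j}$ are independent Gaussian processes with squared exponential
covariance. Thus, given $\mu$, the $\psi_{i,j}$ are independent normal
variables with positive variances. This is also true of the version in
\cite{ygem} in which the processes are fitted to noisy grid values. We denote
the prior law of $\psi\in\R^{N_1N_2}$ by $\Pi$.

We keep the two assumptions under which consistency is proved in \cite{ygem}:
the functions $v_i$ are bounded, and $F^*=F_{\psi^*}$ for some $\psi^*$.

\section{Posterior calculation}\label{sec:post}

In this section, $\Pi$ may be any probability measure on any parameter space,
and $F_\psi(x)$ any jointly measurable real function. Put
\[
d_\psi(x)=\frac{F_\psi(x)-F^*(x)}{\sigma}.
\]
The likelihood ratio of $\psi$ to the truth is
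$\prod_m\exp(d_\psi(x_m)\xi_m-d_\psi(x_m)^2/2)$. A positive factor that does
not depend on $\psi$ cancels from Bayes' formula. So, for any real $t$,
\begin{equation}\label{bayes}
\begin{gathered}
\Pi(A\mid\data)=\frac{\int_A L_\psi\,\Pi(d\psi)}{\int L_\psi\,\Pi(d\psi)},\\
L_\psi=\prod_{m=1}^M\exp\Big(d_\psi(x_m)\xi_m-\tfrac12d_\psi(x_m)^2
-\tfrac t2\xi_m^2\Big).
\end{gathered}
\end{equation}
The denominator is positive and finite, since $L_\psi$ is positive and bounded
in $\psi$.

The only integral we need follows by completing the square. For
$\xi\sim\mathcal N(0,1)$,
\begin{equation}\label{gauss}
\E\,e^{b\xi-s\xi^2/2}=(1+s)^{-1/2}\exp\frac{b^2}{2(1+s)},
\qquad b\in\R,\ s>-1 .
\end{equation}
Let $p_{\psi,x}$ and $p^*_x$ be the normal densities with variance $\sigma^2$
and means $F_\psi(x)$ and $F^*(x)$. With $d=d_\psi(x)$, formula \eqref{gauss}
gives $\int\sqrt{p_{\psi,x}p^*_x}\,dy=\E e^{d\xi/2-d^2/4}=e^{-d^2/8}$. Their
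squared Hellinger distance is therefore
\begin{equation}\label{hell}
\eta_\psi(x):=\int\big(\sqrt{p_{\psi,x}}-\sqrt{p^*_x}\big)^2dy
=2\big(1-e^{-d_\psi(x)^2/8}\big).
\end{equation}
The neighborhoods considered in \cite{ygem} are
\[
U_\epsilon=\Big\{\psi:\int_{\Omega_x}\eta_\psi\,dH_M<\epsilon\Big\}.
\]
In the fixed design they depend on $M$.

\section{Convergence analysis}\label{sec:conv}

\subsection{Convergence of the forward solver}

The first statement is \cite[Theorem 1]{ygem}.

\begin{theorem}\label{thm:forward}
Suppose that $a_n\otimes v_n$ minimizes \eqref{greedy} over all products, for
every $n$. Then $E_n\to0$ and $\|a_n\otimes v_n\|\to0$. Moreover, $u_n\to0$ in
$\Gamma$ and $f_n\to0$ in $\Gamma^*$.
\end{theorem}

The proof is in \ref{app:forward}. It is not used for the next theorem.

\subsection{Consistency of the posterior}

The second statement contains \cite[Theorem 2]{ygem} and the fixed design
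version stated after it. We write $\|\cdot\|_\infty$ for the supremum over
$\Omega_x$.

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:prior}, with random or fixed design. For
every $\epsilon>0$,
\[
\Pi(U_\epsilon\mid\data)\to1\quad\text{almost surely as }M\to\infty,
\]
and for every $M$,
\begin{equation}\label{rate}
\E\,\Pi(U_\epsilon^c\mid\data)\le
\frac{e^{-M\epsilon^2/32}}{\Pi(\|F_\psi-F^*\|_\infty\le\sigma\epsilon/4)} .
\end{equation}
The same conclusions hold for any prior and any jointly measurable response
such that
\begin{equation}\label{mass}
\Pi(\|F_\psi-F^*\|_\infty\le\delta)>0\quad\text{for all }\delta>0 .
\end{equation}
\end{theorem}

The proof is in \ref{app:main}. The idea is the following. When $t=0$, we have
$\E L_\psi=1$ for every $\psi$, so the first moment does not see how far $\psi$
is from the truth. But a wrong response predicts residuals $y-F^*(x)$ that are
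too large on average, whatever the sign of its error. Taking $t>0$ penalizes
all wrong responses at once. Outside $U_\epsilon$, the gain per observation is
of order $t\epsilon$. The cost is only of order $t^2$, because the factor $1+t$
from the numerator meets a factor $1-t$ from the denominator.

\section{Discussion}

For Gaussian noise of known variance, Hellinger consistency needs only prior
mass near the truth. The finite rank of \eqref{sep}, the tails of the Gaussian
processes and the compactness of the range of $\mu$ play no role in the
estimate. In \ref{app:ext} we use this to cover the exact solution of
\eqref{model} with the untruncated expansion \eqref{kle}.

The argument does rely on $\sigma$ being known. It is also not designed for
optimal contraction rates: the exponent in \eqref{rate} is of order
$M\epsilon^2$, while entropy methods reach order $M\epsilon$ in small models.
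Finally, as in \cite{ygem}, the theorem concerns the law of the observations
under the exact posterior. Recovering $\kappa$ itself requires a stability
estimate in addition (cf.\ \cite{vollmer}).

\appendix

\section{Proof of Theorem \ref{thm:forward}}\label{app:forward}

A real multiple of a product is a product, so $s\mapsto J_n(sw_n)$ is minimal
at $s=1$. This gives $\langle u_{n-1},w_n\rangle=\|w_n\|^2$, and therefore
\[
E_n=-\tfrac12\|w_n\|^2,\qquad \|u_n\|^2=\|u_{n-1}\|^2-\|w_n\|^2 .
\]
Hence $\sum_n\|w_n\|^2\le\|u_0\|^2$, which proves the first two limits, and
$\|u_n\|$ decreases to some $\ell\ge0$. For any product $w\ne0$, we have
$E_{n+1}\le\min_sJ_{n+1}(sw)=-\langle u_n,w\rangle^2/(2\|w\|^2)$. Thus, for all
products $w$,
\begin{equation}\label{corr}
|\langle u_n,w\rangle|\le\|w_{n+1}\|\,\|w\| .
\end{equation}

Suppose $\ell>0$. By density, $u_0=r+g_1+\dots+g_p$ with products $g_j$ and
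$\|r\|\le\ell/2$. Apply \eqref{corr} to each term of
$u_n-r=\sum_jg_j-\sum_{k\le n}w_k$. Since
$\sum_{k\le n}\|w_k\|\le\sqrt n\,\|u_0\|$ by Cauchy--Schwarz,
\[
\frac{\ell^2}{2}\le\|u_n\|\big(\|u_n\|-\|r\|\big)\le\langle u_n,u_n-r\rangle
\le\|w_{n+1}\|\Big(\sum_j\|g_j\|+\sqrt n\,\|u_0\|\Big).
\]
So $\|w_{n+1}\|^2\ge c/n$ for some $c>0$ and all $n\ge1$, which contradicts
summability. Hence $\|f_n\|_{\Gamma^*}=\|u_n\|\to0$. \qed

\section{Proof of consistency}\label{app:main}

The theorem follows from one inequality, in which the prior is arbitrary.

\begin{proposition}\label{key}
In the setting of Section~\ref{sec:post}, let $\epsilon>0$ and
\[
B_M=\Big\{\psi:\frac1M\sum_{m=1}^Md_\psi(x_m)^2\le(\epsilon/4)^2\Big\}.
\]
Then
\[
\E\big[\Pi(B_M)\,\Pi(U_\epsilon^c\mid\data)\big]\le e^{-M\epsilon^2/32}.
\]
\end{proposition}

\subsection*{Proof of Theorem \ref{thm:main}}

Given $\mu$, the vector $\psi$ has an everywhere positive density, so $\Pi$
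charges every nonempty open subset of $\R^{N_1N_2}$. The $v_i$ are bounded, so
$\psi\mapsto\|F_\psi-F^*\|_\infty$ is continuous, and it vanishes at $\psi^*$.
Hence the model of Section~\ref{sec:prior} satisfies \eqref{mass}.

Now assume only \eqref{mass}. The set $B_M$ always contains
$\{\|F_\psi-F^*\|_\infty\le\sigma\epsilon/4\}$, so Proposition~\ref{key} gives
\eqref{rate}. The series $\sum_M\Pi(U_\epsilon^c\mid\data)$ then has finite
expectation. It is therefore finite almost surely, and its terms tend to zero.
\qed

\subsection*{Proof of Proposition \ref{key}}

We may assume $\epsilon\le2$, since otherwise $U_\epsilon^c$ is empty. Take
$t=\epsilon/4\le1/2$ in \eqref{bayes}, and set
\[
P=\Pi(U_\epsilon^c\mid\data),\qquad
X=\int_{U_\epsilon^c}L_\psi\,\Pi(d\psi),\qquad
Y=\int_{B_M}L_\psi^{-1}\,\Pi(d\psi).
\]
By Cauchy--Schwarz, $\Pi(B_M)^2\le Y\int L_\psi\,\Pi(d\psi)$. Multiplying by
$P$ and using $P^2\le P$, we get $(\Pi(B_M)P)^2\le XY$. By Cauchy--Schwarz
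again,
\begin{equation}\label{cs}
\E[\Pi(B_M)P]\le(\E X\;\E Y)^{1/2}.
\end{equation}

Write $d_m=d_\psi(x_m)$. Formula \eqref{gauss}, with $(b,s)=(d_m,t)$ and with
$(b,s)=(-d_m,-t)$, gives
\begin{align}
(1+t)^{M/2}\,\E_\xi L_\psi
&=\prod_m\exp\Big(-\frac{t\,d_m^2}{2(1+t)}\Big)\le\prod_m e^{-td_m^2/4},
\label{plus}\\
(1-t)^{M/2}\,\E_\xi L_\psi^{-1}
&=\prod_m\exp\Big(\frac{d_m^2}{2}+\frac{d_m^2}{2(1-t)}\Big)
\le\prod_m e^{2d_m^2}.
\label{minus}
\end{align}
By \eqref{hell} and Bernoulli's inequality with exponent $2t\le1$,
\[
e^{-td_m^2/4}=\big(1-\tfrac12\eta_\psi(x_m)\big)^{2t}\le1-t\,\eta_\psi(x_m).
\]
For $\psi\in U_\epsilon^c$, it follows from \eqref{design} that the right side
of \eqref{plus} has expectation at most
\[
\prod_m\big(1-t\,\E\eta_\psi(x_m)\big)
\le\exp\Big(-tM\int\eta_\psi\,dH_M\Big)\le e^{-tM\epsilon}=e^{-4Mt^2}.
\]
On the event $\{\psi\in B_M\}$, which depends only on the points $x_m$, the
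right side of \eqref{minus} is at most $e^{2Mt^2}$. Integrating over $\psi$ by
Tonelli's theorem, we obtain
\[
\E X\le(1+t)^{-M/2}e^{-4Mt^2},\qquad \E Y\le(1-t)^{-M/2}e^{2Mt^2}.
\]
Since $(1+t)(1-t)=1-t^2\ge e^{-2t^2}$ for $0<t\le1/2$, we have
$\E X\,\E Y\le e^{-Mt^2}=e^{-M\epsilon^2/16}$. Inserting this in \eqref{cs}
finishes the proof. \qed

\section{Other models}\label{app:ext}

The proofs above are complete without the following three extensions.

\medskip
\noindent\underline{\it The exact forward map}

Let $\psi=(\theta_k)_{k\ge1}$, and let $F_\psi=u(\kappa)$ be the exact solution
of \eqref{model} with $\kappa$ given by \eqref{kle}. Let $F^*=u(\kappa^*)$,
where $\kappa^*$ has coefficients $\theta_k^*$ in the supports of the
$\theta_k$. Assume that $\Omega_x$ is a bounded Lipschitz domain, that
$f\in L^2(\Omega_x)$, and that each $\Phi_k$ is bounded. Assume also that
\eqref{kle} converges uniformly, both at the truth and almost surely under the
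prior. We check \eqref{mass}, so that Theorem~\ref{thm:main} applies.

Fix $\delta>0$. For large $N$, the tail of \eqref{kle} beyond $N$ has supremum
norm less than $\delta/3$ at the truth, and also with positive prior
probability. Independently of the tail, the sum of the first $N$ terms is
within $\delta/3$ of its true value with positive probability. Thus
$\Pi(\|\log\kappa-\log\kappa^*\|_\infty<\delta)>0$.

It remains to see that $u(\kappa)\to u(\kappa^*)$ uniformly when
$\log\kappa\to\log\kappa^*$ uniformly. Subtracting the two equations and
testing with the difference of the solutions gives
\[
(\inf\kappa)\,\|\nabla(u(\kappa)-u(\kappa^*))\|_{L^2}
\le\|\kappa-\kappa^*\|_\infty\|\nabla u(\kappa^*)\|_{L^2},
\]
so there is convergence in $H^1_0$. By the De Giorgi--Nash estimate
\cite[Theorems 8.16 and 8.29]{gt}, for fixed $0<c_1\le c_2$ the solutions with
$c_1\le\kappa\le c_2$ form a bounded subset of
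$C^\alpha(\overline{\Omega}_x)$ for some $\alpha>0$. By the Arzel\`a--Ascoli
theorem, the convergence is uniform.

\medskip
\noindent\underline{\it Kullback--Leibler support}

In the random design, almost sure consistency holds as soon as
$\Pi(\int d_\psi^2\,dH<\delta)>0$ for all $\delta>0$. This is Schwartz's
condition, because the Kullback--Leibler divergence equals
$\frac12\int d_\psi^2\,dH$. Indeed, if $\int d_\psi^2\,dH<(\epsilon/4)^2$, then
almost surely $\psi\in B_M$ for all large $M$, by the strong law of large
numbers. Fubini's theorem and Fatou's lemma give $\liminf_M\Pi(B_M)>0$ almost
surely. On the other hand, summing Proposition~\ref{key} over $M$ gives
$\Pi(B_M)\Pi(U_\epsilon^c\mid\data)\to0$ almost surely.

\medskip
\noindent\underline{\it Vector observations}

Suppose $y_m\in\R^q$ and $\xi_m\sim\mathcal N(0,I_q)$. Read squares as squared
Euclidean norms, take $t=\epsilon/(4q)$, and define $B_M$ by
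$\sum_m|d_m|^2\le Mt^2$. The same calculation gives
\[
\E X\,\E Y\le(1-t^2)^{-qM/2}e^{-4qMt^2+2Mt^2}\le e^{-qMt^2}.
\]
So Proposition~\ref{key} holds with the bound $e^{-M\epsilon^2/(32q)}$, and
consistency follows from \eqref{mass} as before.

\end{document}
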